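# On Consistency and Failure of Aggregated Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh, Chaudhuri and Murthy proposed to combine the $k$-nearest neighbor classifiers for all $k$ by averaging their posterior estimates or their Bayesian strengths, with weights that decrease with the leave-one-out error. This article asks whether the combination is asymptotically as good as the classifiers it combines. The answer is negative. For every $\epsilon>0$, we construct two linearly separable populations with densities in $R^3$ on which all classifiers of positive weight have error rates tending to zero, while both aggregated classifiers have error rates above $1-\epsilon$ with probability tending to one. We then determine exactly when aggregation over $k\le K_N$ is universally consistent for two classes in dimension three or more, where $N$ is the sample size and $K_N\to\infty$. For the weighted posterior, the condition is $K_N/N\to0$. For the weighted strength, it is that either $K_N/N\to0$ or the prior vanishes near $1/2$.

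**Index Terms :** Bayesian strength function, cross-validation, neighborhood parameter, prior distribution, universal consistency, weighted averaging.

## 1 Introduction

In a two-class problem, one observes independent copies $(\mathbf x_1,c_1),\ldots,(\mathbf x_N,c_N)$ of a measurement vector in $R^d$ and its class label, and uses them to label future observations. A rule is universally consistent if, for every distribution, its misclassification rate converges in probability to the Bayes risk. The $k$-nearest neighbor ($k$-NN) rule [4] has this property when $k\to\infty$ and $k/N\to0$ [17].

Several authors avoid the choice of $k$ by combining many values of it. Holmes and Adams [11] and Paik and Yang [13] base the combination on likelihoods. Ghosh, Chaudhuri and Murthy [8] base it on misclassification rates, and a similar scheme is used for kernel classifiers in [9]. The method of [8] retains the values of $k$ whose leave-one-out error is within a few standard errors of the minimum. Over these values it averages either the posterior estimates or a measure of evidence introduced there, the Bayesian strength. Since only classifiers that appear nearly optimal are retained, one would expect the average to be nearly optimal too.

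The existing theory does not settle this. Stone's theorem [17] and Samworth's optimality theory [16] concern weights that do not depend on the labels. Hatko [10] showed that this restriction cannot simply be dropped, using weights that deliberately favor one class. Azadkia [1] analyzed the leave-one-out choice of a single $k$ under squared error. Puchkin and Spokoiny [14] obtained adaptive rates for a different, pointwise aggregation of nearest neighbor estimates. Biau, Devroye and Lugosi [2] showed that majority voting preserves the consistency of a randomized classifier, and Yang, Shafaei and Lan [18] recently proved strong consistency of bagged $k$-NN rules under smoothness and margin conditions. As far as we know, the consistency of the rules in [8] has not been examined.

This article has two parts. Section 2 exhibits a fixed distribution on which cross-validation retains only good classifiers, and yet their average is wrong almost all the time. Section 3 gives necessary and sufficient conditions for universal consistency. They involve two features that appear minor in the experiments of [8], namely the largest value of $k$ and the prior. Section 4 deals with practical consequences, and Section 5 concludes. All proofs are in the Appendix.

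## 2 Failure of the aggregated classifiers

### 2.1 Details of the decision rules

We code the classes as $\pm1$ and use Euclidean distance. Distance ties are broken by independent uniform marks attached to the observations. The *margin* $m_k(\mathbf x)$ is the sum of the labels of the $k$ nearest neighbors of $\mathbf x$, and the classifier $\mathcal C_k$ reports its sign. A tied vote is resolved by shrinking the neighborhood, as suggested in [8], so that $\mathcal C_k=\mathcal C_{k-1}$ for even $k$. Let $\Delta(k)$ be the error probability of $\mathcal C_k$ given the sample, $\widehat\Delta(k)$ its leave-one-out estimate, and $\Delta^*$ the Bayes risk.

We aggregate over $1\le k\le K_N$, where $K_N\le N-1$ and $K_N\to\infty$. The main proposal of [8] has $K_N=N-1$. With $\Delta_\circ=\min_{k\le K_N}\widehat\Delta(k)$ and a fixed $0<\tau<\infty$, the weights are

$$\omega(k)=e^{-z_k^2/2}\,I\{z_k\le\tau\},\qquad z_k=\frac{\widehat\Delta(k)-\Delta_\circ}{\sqrt{\Delta_\circ(1-\Delta_\circ)/N}},$$

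where $0/0=0$. The aggregated classifier reports the sign of

$$\sum_{k\le K_N}\omega(k)\,\phi_k(m_k(\mathbf x)),$$

and we denote its error probability given the sample by $\Delta_{\rm agg}$.

For the *weighted posterior*, $\phi_k(m)=m/k$. For the *weighted strength*, one places a prior density $\pi$, symmetric about $1/2$, on the probability $p$ of class $+1$. The strength $S$ of that class is the posterior probability that $p>1/2$ after $(k+m)/2$ successes in $k$ trials, and $\phi_k(m)=2S-1$. The prior used in [8] is uniform.

### 2.2 Good classifiers with a bad average

**Theorem 2.1 :** *Let $K_N=N-1$. For every $\epsilon>0$, there are two equally likely populations in $R^3$, which have densities and bounded supports and lie on opposite sides of a plane, such that as $N\to\infty$,*

*(i) $\max\{\Delta(k):\omega(k)>0\}\xrightarrow{P}0$, and*

*(ii) $P\{\Delta_{\rm agg}>1-\epsilon\}\to1$.*

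*Part (ii) holds for the weighted posterior, and for the weighted strength with any prior that is bounded away from zero near $1/2$.*

The populations do not change with $N$, and the failure occurs at all large sample sizes. By (i), the usual cross-validated choice of one $k$ is asymptotically perfect on the same problem. The entire loss is therefore caused by averaging.

To see the idea, divide most of the population into $n$ equal groups. Suppose that, as $k$ runs through the retained values, the groups take turns in being misclassified. One group has a margin of $n^2$ units in the wrong direction, while all the others have a few units in the right direction. Each classifier then errs on about $1/n$ of the population. For each group, however, the sum of the margins is $O(n)-n^2<0$. The strength behaves in the same way if the margins are much smaller than $\sqrt k$, because it is nearly linear there.

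There are two difficulties in producing this pattern. First, such margins are smaller than the sampling noise. We let the margins drift slowly with $k$, so that cross-validation itself finds the values of $k$ at which the drift cancels the noise. Second, these values must have lower error than all the usual consistent choices of $k$. For this we add small subpopulations, called decoys, which their near neighbors cannot separate but suitably placed distant observations can.

## 3 Conditions for universal consistency

We say that the prior has a *gap* if it gives probability zero to some neighborhood of $1/2$.

**Theorem 3.1 :** *Let $d\ge3$ and $K_N\to\infty$.*

*(i) The weighted posterior is universally consistent if and only if $K_N/N\to0$.*

*(ii) The weighted strength is universally consistent if and only if $K_N/N\to0$ or the prior has a gap.*

*The conditions are sufficient in every dimension.*

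Thus cross-validation cannot be trusted to dispose of large neighborhoods. Even the restriction $k\le N/1000$ leaves the rules of [8] inconsistent for some distributions. Nor does it help to make the prior very small near $1/2$, unless it vanishes on a whole interval.

With a gap, a majority of one vote already has a strength bounded away from $1/2$. The rule then behaves like a majority vote among the classifiers, which preserves consistency as in [2]. Without a gap, a narrow majority counts for arbitrarily little against a wider one. The misclassification rate does not see the size of a majority, so the weights give no protection.

## 4 Computational aspects and related issues

The truncation $k\le\sqrt N$ was introduced in [8] to lower the cost of finding the weights from $O(N^2\log N)$ to $O(N^2)$, with partial motivation from the consistency conditions for a single $k$. Theorem 3.1 shows that it also turns an inconsistent rule into a universally consistent one.

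If the full range of $k$ is wanted, one can delete an interval such as $(0.49,0.51)$ from the uniform prior. The strength remains a ratio of incomplete beta integrals, and the rule becomes universally consistent. The same proof covers the plain weighted vote, $\phi_k(m)=\operatorname{sign}m$.

Changing the shape of the weight function is not a remedy. As shown after the proof of Theorem 2.1, part (ii) remains true for $\omega(k)=\psi(z_k)$ whenever $\psi$ is bounded, nonnegative and nonincreasing, with $\psi(0+)>0$ and $\psi(z)=O(z^{-5})$. This includes exponential and high degree polynomial decay, the alternatives mentioned in [8].

## 5 Conclusions and discussion

Averaging the evidence of nearest neighbor classifiers according to their error rates can reverse nearly all of their decisions. For two classes and $d\ge3$, we have characterized the ranges of $k$ and the priors for which such averaging is universally consistent.

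Our populations are highly irregular and the sample sizes involved are enormous, so the results do not contradict the good performance reported in [8] on benchmark data. They show that a general guarantee requires one of two inexpensive modifications. We have not determined whether the conditions of Theorem 3.1 are necessary for $d\le2$, and we have not treated distances estimated from the data.

## Appendix

Call $\phi$ *$W$-linear beyond $k_1$* if $\phi_k(m)/m\le2\phi_{k'}(m')/m'$ whenever $k,k'\ge k_1$, $|k-k'|\le W$ and $1\le m,m'\le W$.

**Lemma 2.1 :**

(a) If the prior has a gap, the strength satisfies $\inf\{\phi_k(m):1\le m\le k\}>0$.

(b) For both measures and every $\delta\in(0,1]$, $\inf\{\phi_k(m):\delta k\le m\le k\}>0$.

(c) For the posterior, and for the strength without a gap, every $W$ has a $k_1$ beyond which $\phi$ is $W$-linear. For the posterior, and for priors bounded away from zero near $1/2$, one can take $W=k_1^{0.45}$ for all large $k_1$.

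**Proof of Lemma 2.1 :** The claims about $m/k$ are immediate. Put $\beta=\frac12\log\{p/(1-p)\}$, and let $\nu$ be the prior law of $|\beta|$. The likelihood is proportional to $e^{m\beta}\cosh^{-k}\beta$, so by symmetry

$$\phi_k(m)=\int\sinh(m\beta)\cosh^{-k}\beta\,d\nu\Big/\int\cosh(m\beta)\cosh^{-k}\beta\,d\nu .$$

If $\nu$ is carried by $[\beta_0,\infty)$, this is at least $\tanh\beta_0$, which proves (a). Assume now that there is no gap. For $m\ge\delta k$, the bound $\cosh\beta\le e^{\beta^2/2}$ gives

$$\frac{1+\phi_k(m)}{1-\phi_k(m)}\ge\int_0^\delta e^{k\delta\beta/2}\,d\nu\to\infty .$$

Since $\phi_k(m)>0$ for all $m\ge1$, (b) follows.

For (c), let $I_r=\int\beta^r\cosh^{-k}\beta\,d\nu$. On $[0,\delta]$, the integrands in the numerator and denominator of $\phi_{k'}(m)/m$ are within factors $e^{\pm2W\delta}$ of those of $I_1$ and $I_0$. On $(\delta,\infty)$, all four integrands are at most $e^{2W\delta}\cosh^{-k}\delta$, provided that $k\tanh\delta\ge2W$. For fixed $W$ and $\delta$ this is negligible, because $I_r\ge\text{const}\cdot\cosh^{-k}(\delta/2)$. Letting $k\to\infty$ and then $\delta\to0$, we get $\phi_{k'}(m)/m=(1+o(1))I_1/I_0$ uniformly.

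If the prior is bounded below near $1/2$, then $I_r\ge\text{const}/k$, and the same argument works with $W=k^{0.45}$ and $\delta=k^{-0.47}$. □

Let $\mu$ be the law of $\mathbf x$, and $\eta(\mathbf x)=E(c\mid\mathbf x)$. Let $B_N=B_N(k_0,\varepsilon)$ be the set of $\mathbf x$ with $\eta(\mathbf x)\ne0$ such that $|m_k(\mathbf x)/k-\eta(\mathbf x)|>|\eta(\mathbf x)|/2$ for some $k\in[k_0,\varepsilon N]$.

**Lemma 2.2 :** For every distribution,

(a) $\limsup_NE\mu(B_N)\to0$ as $k_0\to\infty$ and $\varepsilon\to0$, and

(b) $\max\{\Delta(k):\omega(k)>0\}\xrightarrow{P}\Delta^*$.

**Proof of Lemma 2.2 :** By Besicovitch's theorem [12], the averages of $\eta$ over shrinking open or closed balls about $\mathbf x$ converge to $\eta(\mathbf x)$ for almost every $\mathbf x$. Fix such a point of the support with $\eta(\mathbf x)\neq0$. Take $r$ such that these averages are within $|\eta(\mathbf x)|/4$ of their limit for all radii up to $r$. If $\varepsilon$ is less than the mass of the ball of radius $r$, this ball contains more than $\varepsilon N+1$ observations with probability tending to one.

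As in [3], condition on the distance and mark of the $(k+1)$-th neighbor. The first $k$ labels, taken in random order, are then independent, and their mean is a convex combination of an open and a closed ball average. By Hoeffding's inequality, $\limsup_N P\{\mathbf x\in B_N\}\le\sum_{k\ge k_0}2e^{-k\eta(\mathbf x)^2/32}$. Fatou's lemma and dominated convergence give (a).

For $k_0\le k\le\varepsilon N$, we have $\Delta(k)\le\Delta^*+\mu(B_N)$. For $k\le k_0$, we use the bound $E\{\widehat\Delta(k)-\Delta(k)\}^2\le(6k+1)/N$ (see [15] and [6, Theorem 24.2]). Comparison with $k_0$ shows that every $k$ of positive weight has $\widehat\Delta(k)\le\Delta^*+\mu(B_N)+o_P(1)$. Hence (b) follows once we show that

$$\Delta(k)\le\widehat\Delta(k)+o_P(1)\quad\text{uniformly over odd }k\ge\varepsilon N-1.\tag{1}$$

Deleting $\mathbf x_i$ cannot increase $c_im_k(\mathbf x_i)$, so $\widehat\Delta(k)$ is at least the resubstitution error. Cover all but an arbitrarily small mass by finitely many disjoint sets $Q$, where either $Q$ is a single point, or the points within distance $\operatorname{diam}Q$ of $Q$ have mass below $\varepsilon/2$. With probability tending to one, in the second case the $k$ neighbors of every point of $Q$ include all the observations in $Q$.

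In both cases, the restriction of $\mathcal C_k$ to $Q$ is then determined by the labels, the marks and the observations outside $Q$. Given these, the positions inside $Q$ are independent and follow the class conditional laws on $Q$. Hoeffding's inequality, a union bound over $k$ and the law of large numbers for the class counts show that the resubstitution and true errors contributed by $Q$ differ by $o_P(1)$, uniformly in $k$. Summing over $Q$ proves (1). □

**Construction of the populations :** As in the slow rate examples of Devroye [5], we use infinitely many small components, each of which matters at its own sample sizes.

Write points as $(u,v,y)$. The class will always be the sign of $u$. For $y<0$, put $a=1000u/|y|$ and $b=1000v/|y|$. For $j\ge j_0$, let

$$\gamma_j=10^{-j},\quad n_j=10^{3j},\quad \ell_j=n_j^2,\quad H_j=\frac1{R_jn_j^{14}},\quad w_j=\frac{H_j}{R_j},\quad M_j=\frac{n_j}{H_j^2},$$

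where $R_j\ge n_j^{10}$ is a nondecreasing sequence of integers, specified later. Let $\boldsymbol\xi_c=(c\xi',\xi'',1)$, with $(\xi',\xi'')$ uniform on $[0.05,0.1]\times[-0.02,0.02]$ and independent of the variables $t$ below. The distribution has four kinds of parts.

* The *decoy* $D_j$ has mass $\gamma_j$ in each class $c$. Its points are $\mathbf o+t\boldsymbol\xi_c$, where $\mathbf o=(0,0,-1000)$ and $\log t$ is uniform on $[\log t_j-M_j^2,\log t_j]$. Put $\theta_j=t_je^{-M_j^2}/1000$. We require $t_{j_0}\le1$ and $t_{j+1}\le\theta_j$.
* The *anchor* $A_c$ has mass $\gamma_{j_0}$. Its points are $(c,0,-1020)+t\boldsymbol\xi_c$, where $t$ has a density on $(0,1]$.
* The *stage* $G_j$, described below, lies in the unit ball.
* The *body* $\mathcal E=\mathcal E_+\cup\mathcal E_-$ divides the remaining mass equally between the classes. In $\mathcal E_c$, the vector $c(a,b)$ is uniform on $[\frac12,1]\times[6,7]$. Independently, $y$ is uniform on $[-1001,-1000]$ for $c=1$ and on $[-901,-900]$ for $c=-1$.

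Points of the body, decoys and anchors are called *outer* points. At every outer point, $a-\theta_j$ and $a-b-\theta_j$ have absolute values at least $\theta_j/2$. Their respective signs are

$$(\sigma,\sigma')=\begin{cases}(c,-c)&\text{on }\mathcal E,\\ (c,c)&\text{on the anchors and on }D_i,\ i\le j,\\ (-1,-1)&\text{on }D_i,\ i>j.\end{cases}\tag{2}$$

Stage $G_j$ consists of finitely many tiny balls, called *clumps*, each carrying a uniform distribution. Each clump has an *arrival time*, an affine function of $(a,b)$ that will govern its place among the neighbors of an outer point. Dropping the index $j$, the clumps are as follows.

| Clumps | Class | Mass of each | Arrival time |
|---|---|---|---|
| Two gates | $-1$ | $H$ | $-\Lambda'$ and $\Lambda'$ |
| Two separators | $s=\pm1$ | $30w$ | $-s\Lambda(a-\theta)$ |
| Block $r=1,\ldots,(n-2)R$, with clumps $i=1,\ldots,\ell$ | $(-1)^i$ | $w$ | $r+\delta i$ |
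| Pair $q=1,\ldots,R$ | $s=\pm1$ | $(\ell+s)w$ | $(n-2)q+nb-s\delta(a-b-\theta)$ |

The two classes have equal mass in $G_j$, and its total mass is at most $2n^3H\le2n^{-21}$. Hence $\mu(\mathcal E)$ is as close to one as we please when $j_0$ is large. We take it to exceed $0.9$.

Choose $\delta$ small, then $\Lambda$ large, and then $\Lambda'$ large. The arrival times at outer points then have the following properties, with all the inequalities involved holding by a uniform positive amount.

**(O1)** The order is: a gate, the separator of class $\sigma$, all blocks and pairs, the other separator, the other gate.

**(O2)** The block clumps arrive in their natural order, and so do the pairs. In each pair, class $\sigma'$ arrives first.

**(O3)** Pair $q$ follows the blocks $r\le(n-2)q+nb-1$ and precedes the blocks $r\ge(n-2)q+nb+1$.

**(O4)** On $\mathcal E$, outside an exceptional set of mass below $1/(jM_j)$, pair $q$ follows exactly the blocks $r\le(n-2)q+\lfloor nb\rfloor$ and precedes the others.

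To realize this order, subtract a common constant from the times to make them negative. Perturb them slightly, so that each is $f_0-f_1a-f_2b$ with $f_1$ having the sign of the class. Center the clump at $\mathbf z=\rho(1000f_1,1000f_2,f_0)$. Uniformly over outer points,

$$\|\mathbf x-\mathbf z\|^2=\|\mathbf x\|^2+2\rho|y|(f_0-f_1a-f_2b)+O(\rho^2).$$

For small $\rho$ and small radii, (O1)–(O4) therefore hold for distances, and every clump lies on the correct side of $u=0$. The stage is uniformly nearer to the outer points than the origin is. By taking $\rho$ small, we can thus also make it arrive after all earlier stages.

We make these choices in the order $t_{j_0},G_{j_0},t_{j_0+1},G_{j_0+1},\ldots$, taking $t_j$ small enough for the following property.

**(O5)** For each $N\le M_j$, with probability at least $1-1/j$, all points within $2t_j$ of $\mathbf o$ rank the observations in the body, the earlier decoys and the earlier stages in the same order.

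This is possible because those observations almost surely have distinct distances from $\mathbf o$.

Finally, take $u_j\downarrow0$ such that the stage points with $|u|<u_j$ have total mass below $1/(jM_j)$. Choose the density of $t$ in the anchors so that, for every $j$, each anchor has mass at least $10n_j^3H_j$ on $\{t<u_j/1000\}$. The two populations are now defined. They are equally likely and have densities with bounded supports.

**Lemma 2.3 :** Let $K_N=N-1$. Let $N$ and $j$ tend to infinity with $1/n_j\le NH_j^2\le n_j$, and suppose that $\phi$ is $n_j^{19}$-linear beyond $N/2$. Put $T=\sum_ic_i$ and

$$\Omega_j=\{NH_{j+1}+\sqrt N/n_j<|T|<NH_j-\sqrt N/n_j\}.$$

Then $P(\Omega_j\cap\{\Delta_{\rm agg}<\mu(\mathcal E)-1/j\})\to0$.

**Proof of Lemma 2.3 :** We work on $\Omega_j$, drop the index $j$ and discard events of probability tending to zero. Put $\lambda=Nw$. Then

$$N\le M_j,\qquad n^{13}\le\lambda\le n^{15},\qquad\sqrt N/n\ge n^{22}.$$

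We may assume that $\mathcal E$ contains at least $N/2$ observations, none of them exceptional. We may also assume that every stage observation has $|u|\ge u_j$, and that each separator of $G_j$ contains $(30+o(1))\lambda$ observations.

Let $\bar k$ be the even member of $\{k,k+1\}$. Counting each observation as its own first neighbor, we have

$$N\widehat\Delta(k)=\#\{i:c_im_{\bar k}(\mathbf x_i)\le0\}.\tag{3}$$

In particular, if the margins on a set of observations all have the same sign, one entire class within that set is misclassified.

Let *round* $q$ consist of pair $q$ and the blocks $(n-2)(q-1)<r\le(n-2)q$. Let $U_q$ and $V_q$ be the number and the label sum of the observations lying in the outer parts, the earlier stages, the first gate and the first $q$ rounds. A round has expected size $n\ell\lambda$ and expected label sum $2\lambda$.

*Step 1. If $\bar k\le U_0$, then $\widehat\Delta(k)\ge\gamma$.*

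Rank the observations in $\bigcup_{i\ge j}D_i$ by increasing $t$. Their number is $L=(20/9+o(1))N\gamma$. The probability that two of their values of $t$ are within a factor of $10$ is $O(N^2\gamma^2/M_j^2)=o(1)$. Otherwise, since any two vectors $\boldsymbol\xi$ have inner product in $[0.98,1.02]$, the neighbors of rank $i$ begin with

$$i,\ i-1,\ldots,1,\ i+1,\ldots,L.$$

The labels are independent fair signs, independent of the values of $t$.

If $\bar k\le L$, the first $\bar k$ ranks have a common margin. Each later rank is classified from earlier ranks, so these later errors are independent fair coin tosses.

If $L<\bar k\le U_0$, the remaining neighbors come from the earlier decoys, $\mathcal E_+$, the anchors, $\mathcal E_-$, the earlier stages and the first gate, in this order. While the anchors are being included, all $L$ margins are positive because of $\mathcal E_+$. At all other times they are equal, by (O5) and (O1).

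In either case, Hoeffding's inequality and a union bound give at least $L/2-O(\sqrt{N\log N})\ge N\gamma$ errors.

*Step 2. If $\bar k$ lies beyond both separators, then $\widehat\Delta(k)\ge1/3$.*

Within the second gate, all outer points have the same margin. After it, the margin is $T$ minus the label sum of those observations in later stages that lie outside a ball. For a ball centered at an outer point, (O1) and (O2) bound the absolute expectation of this sum by

$$\max_{i>j}N\{H_i+(\ell_i+32)w_i\}\le NH_{j+1}+2n^{17}.$$

For $r$ independent observations, the largest deviation of a count from its mean over a fixed VC class has expectation $O(\sqrt r)$ [7]. Apply this to balls, given the number of observations of each class in later stages. The deviations of the label sum are then uniformly $O_P(\sqrt{Nn^{-21}})=o_P(\sqrt N/n)$. So all outer margins have the sign of $T$, and (3) applies to $\mathcal E$.

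*Step 3. The sums $V_q$ cross zero at a regular round.*

By Chebyshev's inequality, $V_0=T-NH+o_P(\sqrt N/n)$ and $V_R=T+NH+o_P(\sqrt N/n)$. Thus $V_0<-n^{22}/2$ and $V_R>n^{22}/2$. Let $p$ be the first round with $V_{p-1}<0\le V_p$.

A round has at most $n^3$ clump positions. Call a round *regular* if, for every position and every interval $I$ of rounds containing it, the total count in that position over $I$ is within $\lambda^{3/4}|I|$ of its mean. By Bernstein's inequality, each requirement fails with probability at most $2\exp\{-\lambda^{1/2}|I|/(5\ell)\}$. Hence a given round is irregular with probability at most $e^{-n}$.

Condition on the observations outside $\mathcal E$. This fixes regularity and all increments of $V$, while the labels in $\mathcal E$ remain fair signs. A crossing at round $q$ then has probability at most $|V_q-V_{q-1}|\sqrt{2/N}$. Since $E(V_q-V_{q-1})^2\le5\lambda^2$, the Cauchy–Schwarz inequality bounds the probability of an irregular crossing by

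$$O(R\lambda N^{-1/2}e^{-n/2})=O(\sqrt n\,e^{-n/2}).$$

So we may assume that $p$ is regular.

Now choose, for each position, any run of consecutive rounds within distance $r$ of $p$. By regularity, the total count and the label sum of the chosen clumps differ from their means by

$$O(n^3\lambda^{3/4}(1+r))=o(\lambda)(1+r).\tag{4}$$

In particular, $0\le V_p\le(2+o(1))\lambda$. The bounds on $V_0$ and $V_R$ also give $n<p<R-n$.

*Step 4. A formula for the margins.*

Put $\zeta=(k-U_p)/\lambda-30$ and $X=2\zeta/(n\ell)$. Suppose that the $k$-th neighbor of an outer point $\mathbf x$ lies in a block or a pair, and that $q$ pairs have been passed. If $i$ of the $i'$ observations in the next pair are included, put $h=\min(i,i'-i)/\lambda$, with $h=0$ when there is no next pair. We claim that

$$m_k(\mathbf x)/\lambda=X-2b+30\sigma+\sigma'h+e,\qquad|e|\le4+o(1+|X|).\tag{5}$$

In units of $\lambda$, and up to the errors in (4), the margin consists of four terms:

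* $V_q$, which lies in $2(q-p)+[0,2]$;
* the separator, which gives $30\sigma$;
* the correction for the alternating block clumps actually included, which lies in $[-1,0]$;
* the incomplete pair, which gives a value in $\sigma'h+[0,2]$.

By (O3) and (4), $2(q-p)$ lies in $X-2b+[-2,0]$, up to $o(1+|X|)$. Near the two ends of the stage there is a further bounded error, which is also $o(|X|)$ because $n<p<R-n$. Adding the terms proves (5).

If $X>30$, then (2) and (5) make every margin on $\mathcal E_-$ positive. If $X<-30$, they make every margin on $\mathcal E_+$ negative. The same holds when the $k$-th neighbor lies in a separator, since the margin is then $V_R+O(\lambda)$ or $V_0+O(\lambda)$. Thus $\widehat\Delta(k)\ge1/3$ when $|X|>30$ at $\bar k$.

In the remaining range $|X|\le30$, we have $|e|\le5$, and hence

$$cX+11-h\le c\,m_k(\mathbf x)/\lambda\le cX+23-h\quad\text{on }\mathcal E_c.\tag{6}$$

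Divide $\mathcal E$ into groups $g=1,\ldots,n$ according to the residue of $\lfloor nb\rfloor$ modulo $n$. The groups have equal mass. By (O4), the expected number of block and pair observations before the midpoint of pair $q$ is $\ell\lambda(nq+\lfloor nb\rfloor-1)$. Therefore, by (4), the nonexceptional points of group $g$ have

$$h=\big(\ell-\operatorname{dist}\{\zeta,\ \ell(g-1+n\mathbb Z)\}\big)_++o(1).\tag{7}$$

*Step 5. The weights.*

In this step, $X$ and $\zeta$ are evaluated at $\bar k$, and $|X|\le30$.

First, every stage observation is classified correctly. Let its class be $c$. It is farther from $(-c,0,-1020)$ than from $(c,0,-1020)$ by at least $u_j/600$, and every point of $A_c$ is nearer to it than $(c,0,-1020)$ is. So the points of $A_{-c}$ with $t<u_j/1000$ are farther from it than everything outside $A_{-c}$. The observations there outnumber those in $\bigcup_{i\ge j}G_i$, and hence number more than $N-\bar k$. Thus all excluded observations have class $-c$, and $c\,m_{\bar k}=cT+N-\bar k$. This is positive, because $N-\bar k$ is at least the size of the second gate, which exceeds $|T|$.

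Let $N_g$ be the number of observations in group $g$, and $N_+$ the number of positive observations in $\bigcup_{i>j}D_i$. If one of the latter has a nonnegative margin, (5) gives $X\ge25-o(1)$, and then (6) shows that all of $\mathcal E_-$ is misclassified. Otherwise, all $N_+$ of them are misclassified.

By (6) and (7), at least one group is always misclassified. At least two are misclassified when $\operatorname{dist}(\zeta,\ell\mathbb Z)\ge60$. Define

$$\mathcal K=\{k:|X|\le30,\ \operatorname{dist}(\zeta,\ell\mathbb Z)<60\},\qquad\mathcal K_g=\{k:|\zeta-\ell(g-1)|\le1\}.$$

On $\mathcal K_g$, we have $|X|\le2$. There (2) and (5)–(7) show that the errors are exactly group $g$ and the $N_+$ observations, so that $N\widehat\Delta(k)=N_++N_g$.

Now $N_+=(1+o_P(1))Nn^{-1/3}/9$. A fourth moment bound gives

$$\max_g|N_g-N\mu(\mathcal E)/n|=O_P(\sqrt N\,n^{-1/4}).$$

Together with Steps 1, 2 and 4, this shows that $N\Delta_\circ=N_++\min_gN_g$, and that every $k\notin\mathcal K$ makes at least $N/(2n)$ more errors. Since $\sqrt{N\Delta_\circ(1-\Delta_\circ)}\sim\sqrt N\,n^{-1/6}/3$, we obtain

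$$z_k=o(1)\ \text{ on }\textstyle\bigcup_g\mathcal K_g,\qquad z_k\ge\sqrt N/n\ \text{ for all }k\notin\mathcal K.\tag{8}$$

*Step 6. The average.*

We have $|\mathcal K|\le4000n\lambda$ and $|\mathcal K_g|\ge\lambda$. Let $\mathbf x\in\mathcal E$ be nonexceptional, of class $c$ and group $g$. By (6) and (7), $c\,m_k(\mathbf x)\le54\lambda$ on $\mathcal K$, and $c\,m_k(\mathbf x)\le-\ell\lambda/2$ on $\mathcal K_g$.

The absolute values of these margins and the diameter of $\mathcal K$ are below $n^{19}$. Since $\phi_k$ is odd, there is a $\kappa>0$ such that all the relevant ratios $\phi_k(m)/m$ lie in $[\kappa,2\kappa]$. By (8), the weights vanish outside $\mathcal K$ and exceed $1/2$ on $\mathcal K_g$. Hence, for large $n$,

$$c\sum_k\omega(k)\phi_k(m_k(\mathbf x))\le\kappa\lambda^2\,(432000\,n-n^2/4)<0.\tag{9}$$

Every nonexceptional point of $\mathcal E$ is therefore misclassified. □

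**Proof of Theorem 2.1 :** Take $R_j=n_j^{10}$, so that $H_j=10^{-72j}$, and choose $j_0$ with $\mu(\mathcal E)>1-\epsilon/2$. Since $\Delta^*=0$, part (i) follows from Lemma 2.2(b).

By the central limit theorem, $B^{-1}<|T|/\sqrt N<B$ with limiting probability as close to one as desired when $B$ is large. Only a bounded number of the intervals $(NH_{j+1},NH_j]$ meet this range of $|T|$. For their indices, $NH_j^2$ is bounded away from zero and infinity, so $n_j$ is of order $N^{1/48}$. The probability that $|T|$ is within $\sqrt N/n_j$ of one of their endpoints tends to zero. Apart from this event, one of the corresponding $\Omega_j$ occurs.

Since $19/48<0.45$, Lemma 2.1(c) supplies the required linearity, and Lemma 2.3 applies to each of these indices. Letting $B\to\infty$ proves (ii). □

For the weights $\psi(z_k)$ of Section 4, (8) shows that the values outside $\mathcal K$ have total weight $O(N(\sqrt N/n)^{-5})=o(1/N)$. The proof of Lemma 2.1 gives $\kappa\ge\text{const}/N$. Thus (9) persists with different constants.

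**Proof of Theorem 3.1 :** *Sufficiency.* Let $F(\mathbf x)$ be the fraction of the weight on odd $k$ that belongs to classifiers disagreeing with $\operatorname{sign}\eta(\mathbf x)$. By Lemma 2.2(b),

$$\int|\eta|F\,d\mu\le\max\{\Delta(k)-\Delta^*:\omega(k)>0\}\xrightarrow{P}0.$$

An even $k$ has the same weight as $k-1$, and its margin never has the opposite sign. Also $|\phi_k|\le1$. So, if $|\phi_k(m_k(\mathbf x))|\ge\kappa$ for all odd $k\le K_N$, the aggregated rule makes the Bayes decision at $\mathbf x$ whenever $\kappa(1-F(\mathbf x))>2F(\mathbf x)$.

For a prior with a gap, Lemma 2.1(a) gives a fixed $\kappa>0$, and consistency follows. Suppose instead that $K_N/N\to0$. If $\mathbf x\notin B_N$ and $|\eta(\mathbf x)|\ge2/k_0$, then for large $N$ every odd $k\le K_N$ has $|m_k(\mathbf x)|\ge k/k_0$. Lemma 2.1(b) gives a $\kappa$ depending only on $k_0$, and so

$$\Delta_{\rm agg}-\Delta^*\le2/k_0+\mu(B_N)+o_P(1).$$

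Consistency now follows from Lemma 2.2(a).

*Necessity.* Suppose that $K_N\ge2\alpha N$ for infinitely many $N$, where $0<\alpha\le1/4$. Let $\phi$ be the posterior, or a strength without a gap. From these sample sizes, choose rapidly increasing $N_j$, and put $R_j=\lfloor\sqrt{\alpha N_j}\,n_j^{-14.25}\rfloor$. By Lemma 2.1(c), we can arrange that the $R_j$ are admissible in the construction, that $\phi$ is $n_j^{19}$-linear beyond $\alpha N_j/4$, and that

$$\sqrt{n_j}\le\alpha N_jH_j^2\le2\sqrt{n_j},\qquad H_{j+1}\le H_j/n_j.$$

Give the constructed distribution mass $\alpha$. Spread the remaining mass, with class $+1$, over a very distant unit ball. For $d>3$, append zero coordinates. The Bayes risk is zero.

At sample size $N_j$, condition on the number $N'$ of observations in the constructed part. We may assume that $\alpha N_j/2\le N'\le3\alpha N_j/2$, so that $N'\le K_{N_j}$. Then $N'$ satisfies the hypotheses of Lemma 2.3. Moreover, $N'H_j^2\to\infty$ and $N'H_{j+1}^2\to0$, so the event $\Omega_j$ for these $N'$ observations has probability tending to one.

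For $k<N'$, the distant observations are classified correctly and do not affect the others. For $k\ge N'$, the $N'$ observations have a common margin, and at least $N'/3$ of them are misclassified. The minimum error count is therefore that of Lemma 2.3. The values $z_k$ with $k<N'$ change only by a factor $1+o(1)$, and larger $k$ receive no weight. Hence (9) holds as before, and $\Delta_{\rm agg}\ge\alpha\{\mu(\mathcal E)-1/j\}$ with probability tending to one along $N_j$. □
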